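# Structural sign herdability of arbitrary signed digraphs: exact tests and a complexity threshold at dilation depth three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a signed digraph, with any number of inputs, admits edge weights that make the associated linear time-invariant system herdable. The property is called structural sign (SS) herdability. We first show that the layered-graph test proposed by Pradeep and Tripathy is, as stated, neither sufficient nor necessary. We then attach to every digraph an integer $\nu$, its dilation depth, which can be computed by maximum flows. A digraph is SS herdable if and only if it is input connected and its nodes can be labelled by vectors of length $\max\{\nu,1\}$ satisfying one local condition per node. For $\nu\le2$ this becomes a purely combinatorial test, the decision problem is NP-complete, and polynomially bounded integer weights suffice. For $\nu\le3$ the problem is complete for the existential theory of the reals, even on acyclic digraphs with one leader, and integer weights may have to be doubly exponential in a power of the number of nodes. Finally, an undirected network is SS herdable exactly when it is input connected and is covered by disjoint unisigned stars and loops.

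## 1 Introduction

Many control tasks on networks only require every state to be pushed above a threshold. A system for which this is always possible is called herdable. Herdability is weaker than controllability, and it depends on which interactions are cooperative and which are antagonistic. When these signs are fixed and the strengths can be designed, one wants to know whether some choice of strengths makes the network herdable.

Ruf, Egerstedt and Shamma [2,3] characterized herdability by the presence of a positive vector in the controllable subspace, and studied sign patterns that force it. Conditions based on short walks appear in [4], and conditions for trees and clustering balanced graphs in [5]. Pradeep and Tripathy [1] introduced SS herdability. Their main theorem [1, Theorem 2] asserts that it is equivalent to the existence of a spanning, sign-matched, layerwise unisigned subgraph. Their later paper [6] gives a sufficient condition for temporal networks. We know of no other proposed characterization for arbitrary digraphs, and of no result on the complexity of the problem.

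The contributions of this paper are the following.

- *An exact test for all digraphs.* Both implications of [1, Theorem 2] fail, on digraphs with at most seven state nodes. Theorem 1 gives a correct necessary and sufficient condition. It allows cycles, loops and any pattern of inputs, and it uses $\max\{\nu,1\}$ layers instead of $n$.
- *Combinatorial tests up to depth two.* For $\nu\le1$ the condition asks for a covering subgraph without signed dilation. For $\nu\le2$ it asks for a sign and an integer rank at every node (Theorem 2).
- *A sharp threshold.* The problem is NP-complete for $\nu\le2$ and $\exists\mathbb R$-complete for $\nu\le3$ (Theorem 3). Unless $\mathrm{NP}=\exists\mathbb R$, no efficiently checkable certificate, such as a spanning subgraph, characterizes SS herdability at depth three. The size of the necessary integer weights jumps at the same depth, with no complexity assumption.
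- *Undirected networks.* These have a star-cover characterization, and requiring symmetric weights does not change the answer (Theorem 4).

Several tools come from earlier work. We use the structural controllability theory of Lin [7] and Hosoe [8], and a rank theorem of Poljak [9]. Encoding satisfiability in sign patterns goes back at least to [10]. The theorem of Mnëv and Shor [12,13] was applied to the minimum rank of sign patterns in [11].

Section 2 fixes notation and Section 3 presents the counterexamples. Section 4 introduces the dilation depth, and Section 5 states the tests. Sections 6 and 7 treat complexity and undirected networks, and Section 8 concludes. The theorems are proved in the Appendix.

## 2 Notation and Background

### 2.1 Signed digraphs

Inequalities between vectors are entrywise. A signed digraph $\mathcal G$ has state nodes $V=\{1,\dots,n\}$, a set $U$ of $m\ge1$ input nodes, and edges $E\subseteq(V\cup U)\times V$. Loops are allowed, and $N=n+m$. The edge $(j,i)$ goes from $j$ to $i$ and has sign $\sigma_{ij}\in\{\pm1\}$. The sign of a walk is the product of its edge signs.

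The digraph is *input connected* if every state node can be reached from $U$. It has *one leader* if $U=\{u\}$ and exactly one edge leaves $u$.

A weight vector $w\in\mathbb R^E$ defines the system
$$\dot x=Ax+Bu,$$
where the $(i,j)$ entry of $[A\ B]$ is $\sigma_{ij}w_{ij}$ for $(j,i)\in E$ and zero otherwise. If $w>0$, we call $(A,B)$ a *realization* of $\mathcal G$. A property holds for *generic* $w$ if it holds outside the zero set of a nonzero polynomial.

### 2.2 Herdability

Let $\mathcal C=[B,AB,\dots,A^{n-1}B]$ and $\mathcal R=\operatorname{Im}\mathcal C$. The system is herdable if, from every initial state, all coordinates can be driven above any given threshold simultaneously. This holds if and only if $\mathcal R$ contains a positive vector [3, Corollary 1].

**Definition 1** ([1]). $\mathcal G$ is *SS herdable* if some realization is herdable.

We treat the signs of input edges as fixed, as in [1, Section 6]. The sign is irrelevant for an input that feeds only one node.

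### 2.3 Dilation and signed dilation

A *dilation* is a set of state nodes with fewer in-neighbours than members [7]. A *signed dilation* is a node with outgoing edges of both signs [1,2].

### 2.4 Matrix powers and order types

**Proposition 1** (Poljak [9]). *For a digraph with loops allowed, the maximum rank of $M^k$ over real square matrices $M$ supported on its edges equals the largest number of walks of length $k$ no two of which occupy the same node at the same step.*

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

A *simple order type* is a map $\chi$ from the triples of $\{1,\dots,d\}$ to $\{\pm1\}$. Points $(X_a,Y_a)$ *realize* $\chi$ if, for each triple $T$, the determinant with columns $(1,X_a,Y_a)^\top$, $a\in T$ in increasing order, has sign $\chi(T)$.

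**Proposition 2.**

1. (Mnëv, Shor [12,13]; see [14, Section 4].) *Deciding whether a simple order type is realizable is $\exists\mathbb R$-complete.*
2. (Goodman, Pollack, Sturmfels [15].) *There are $c_0>0$ and realizable simple order types with arbitrarily large $d$ such that every realization by integer points has a coordinate of absolute value at least $2^{2^{c_0d}}$.*

## 3 Motivation and Problem Statement

The test of [1, Definitions 3–5] unfolds a digraph with one leader into $n$ layers, where layer $p$ holds the ends of the walks of length $p-1$ from the leader. Every follower must be matched, through an incoming edge, in some layer. There are three rules:

1. The matching edges entering a layer have one sign.
2. The nodes matched in a layer are reached by walks of one sign.
3. A signed dilation is not used to match nodes through edges of both signs.

In both examples below, the input feeds node 1 through a positive edge.

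**Example 1** (the test is not sufficient). Take the positive edges
$$(1,2),\ (1,3),\ (2,3),\ (3,4),\ (3,5),\ (4,6)$$
and the negative edge $(5,7)$. There is no signed dilation. The walks $1,3,4,6$ and $1,2,3,5,7$ cover all nodes. Their edges into layers 2, 3 and 4 are positive, and only $(5,7)$ enters layer 5. So the test is passed.

However, rows 6 and 7 of $B$ and $AB$ vanish, and for $p\ge2$,
$$[A^pB]_6=w_{64}w_{43}[A^{p-2}B]_3,\qquad [A^pB]_7=-w_{75}w_{53}[A^{p-2}B]_3 .$$
Thus row 7 of $\mathcal C$ is always a negative multiple of row 6, and no realization is herdable.

**Example 2** (the test is not necessary). Take the positive edges $(1,2),(2,3),(3,4),(1,5)$ and the negative edges $(2,5),(5,6)$. Node 3 occurs only in layer 3 and node 4 only in layer 4, each through a positive edge. Node 6 occurs only in these two layers, through a negative edge. So rule 1 cannot be met. Yet with unit weights,
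$$B+2AB+A^2B+2A^3B=(1,2,1,2,1,1)^\top>0 .$$

The copies of an edge in different layers share one weight, and walks of different lengths can offset each other. We seek a test that accounts for both effects, and we ask when it can be combinatorial.

## 4 Dilation Depth in Arbitrary Networks

### 4.1 Disjoint paths in a layered graph

For $k\ge1$, take copies $L_k,\dots,L_1$ of $V\cup U$ and a copy $L_0$ of $V$. For each edge $(j,i)$ and each $l$, join $j\in L_l$ to $i\in L_{l-1}$. Let $\rho_k$ be the largest number of node-disjoint paths that end in $L_0$ and start either in $L_k$ or at a copy of an input node. Put $\rho_0=n$.

**Definition 2.** The *dilation depth* $\nu$ is the least $k\ge0$ with $\rho_{k+1}=\rho_k$.

The depth does not depend on the signs. By Hall's theorem, $\nu=0$ exactly when there is no dilation.

For any $w\in\mathbb R^E$, define $\mathcal X_0=\mathbb R^n$ and $\mathcal X_{k+1}=A\mathcal X_k+\operatorname{Im}B$. Then
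$$\mathcal X_k=\operatorname{Im}[B,AB,\dots,A^{k-1}B,A^k]=\mathcal R+\operatorname{Im}A^k. \tag{1}$$
These subspaces decrease with $k$, and they stay constant once two consecutive ones agree.

**Lemma 1.** *We have $\dim\mathcal X_k\le\rho_k$, with equality for generic $w$.*

*Proof.* Let $k\ge1$. Precede each input node by a directed path of $k-1$ new nodes, and let $M$ be a weighted adjacency matrix of the enlarged digraph. Every walk of length $k$ ends in $V$, so the other rows of $M^k$ vanish. Up to scaling of columns by the new weights, the rows indexed by $V$ form the matrix in (1). Families of walks as in Proposition 1 correspond to the families of paths that define $\rho_k$. Hence the maximum rank is $\rho_k$, and a maximum rank is attained generically. ∎

It follows that $\rho_k$ is nonincreasing and $\nu\le n$. So $\nu$ is found by at most $n+1$ maximum-flow computations.

**Remark 1.** If every edge between state nodes has a reverse edge, then $\nu\le1$. Indeed, in a family counted by $\rho_1$, each path $j,i$ with $j\in V$ extends to $i,j,i$, and the paths remain disjoint.

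### 4.2 The generic controllable subspace

It is classical that an input connected system generically has no nonzero uncontrollable mode [7,8]; see [16] for structural controllability with symmetric weights. We prove a version that covers both settings.

**Lemma 2.** *Let $(A,B)$ be a realization of an input connected digraph. There are positive diagonal matrices $D$, arbitrarily close to $I$, such that the realization $(DAD,DB)$ satisfies $\mathcal X_n=\mathcal R$.*

*Proof.* Suppose $D=\operatorname{diag}(d_1,\dots,d_n)$ fails. Then the map induced by $DAD$ on $\mathbb R^n/\mathcal R$ is not nilpotent. So there are complex $\lambda\ne0$ and $y\ne0$ with $y^\top DAD=\lambda y^\top$ and $y^\top DB=0$. Let $z=Dy$ have support $S$, scaled so that $z_{\min S}=1$. Then $z^\top A=\lambda z^\top D^{-2}$ and $z^\top B=0$. In particular,
$$d_j^{-2}=\frac{(z^\top A)_j}{\lambda z_j},\qquad j\in S .$$

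By input connectivity, some state or input node $j\notin S$ has an edge into $S$. Its column gives the nontrivial equation $\sum_{i\in S}[A\ B]_{ij}z_i=0$. Hence $|S|\ge2$, and $z$ lies in an affine space of dimension $|S|-2$ determined by $S$ and $(A,B)$.

The numbers $d_j^{-2}$, $j\in S$, are therefore values of $|S|$ fixed rational functions of $|S|-1$ variables. Such functions are algebraically dependent, so these numbers satisfy a fixed nonzero polynomial equation. There are finitely many sets $S$, so the failing matrices $D$ contain no open set. ∎

**Lemma 3.** *If $\mathcal G$ is input connected, there is a nonzero polynomial $f$ of degree at most $n^2$ such that $f(w)\ne0$ implies $\mathcal X_k=\mathcal R$ for all $k\ge\nu$.*

*Proof.* By Lemma 1, the realizations with $\dim\mathcal X_\nu=\dim\mathcal X_{\nu+1}=\rho_\nu$ form a nonempty open set. On this set $\mathcal X_\nu=\mathcal X_n$. By Lemma 2, it contains a realization with $\dim\mathcal R=\rho_\nu$.

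Hence some minor $f$ of $\mathcal C$ of order $\rho_\nu$ is a nonzero polynomial. Its degree is at most $n^2$. If $f(w)\ne0$ and $k\ge\nu$, then $\mathcal R\subseteq\mathcal X_k\subseteq\mathcal X_\nu$ and $\dim\mathcal R\ge\rho_\nu\ge\dim\mathcal X_\nu$. ∎

## 5 Necessary and Sufficient Conditions for SS Herdability

### 5.1 Node labellings

**Definition 3.** A *$k$-labelling* assigns a vector $\xi_j=(\xi_j^1,\dots,\xi_j^k)\in\mathbb R^k$ to every $j\in V\cup U$, so that each state node $i$ satisfies
$$(c_i,\xi_i^1,\dots,\xi_i^{k-1})=\sum_{j:(j,i)\in E}w_{ij}\,\sigma_{ij}\,\xi_j \tag{2}$$
for some $c_i>0$ and some $w_{ij}\ge0$.

Condition (2) involves only a node and its in-neighbours. Zero coefficients are allowed, so by Carathéodory's theorem each node needs at most $k$ incoming edges.

**Lemma 4.** *A $k$-labelling exists if and only if $\mathcal X_k$ contains a positive vector for some $w\ge0$.*

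*Proof.* Put $x_0=(c_i)_{i\in V}$, $x_l=(\xi_j^l)_{j\in V}$ and $\delta_l=(\xi_j^l)_{j\in U}$. Equations (2) say that $x_{l-1}=Ax_l+B\delta_l$ for $1\le l\le k$. Eliminating $x_1,\dots,x_{k-1}$ gives
$$x_0=A^kx_k+\sum_{l=1}^kA^{l-1}B\delta_l . \tag{3}$$
By (1), this is the general element of $\mathcal X_k$. ∎

For fixed weights, the necessity of a positive vector in $\mathcal X_1$ was noted in [3, Theorem 2]. In the structural setting, the condition on $\mathcal X_k$ becomes sufficient at $k=\nu$.

**Theorem 1.** *Let $\mathcal G$ be any signed digraph, and let $k\ge\max\{\nu,1\}$. Then $\mathcal G$ is SS herdable if and only if it is input connected and has a $k$-labelling. The "only if" part holds for every $k\ge1$.*

See Appendix A for the proof.

**Remark 2.** The length of the labels cannot be reduced. For $k\ge2$, let two otherwise disjoint paths of length $k$ leave the leader, with all edges positive except the last edge of one path. Then $\dim\mathcal X_l=2k+1-l$ for $l\le k$, and $\nu=k$. The space $\mathcal X_{k-1}$ contains $\mathcal R$ and the coordinate vectors of the two end nodes, so it contains a positive vector. The space $\mathcal R$ never does.

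### 5.2 Covers and sign rankings

**Definition 4.** A *cover* is a set of edges with exactly one edge entering each state node. It is *$k$-unisigned* if, for every node $j$ and every $l\le k$, all its walks of length $l$ starting at $j$ have the same sign.

Thus a 1-unisigned cover is a cover without signed dilation. A cover may contain cycles and need not be connected.

**Definition 5.** Give every $j\in V\cup U$ a sign $s_j\in\{\pm1\}$ and an integer $t_j$ with $|t_j|\le N$. An edge $(j,i)$ *agrees* if $\sigma_{ij}=s_j$, and *opposes* otherwise. The pair $(s,t)$ is a *sign ranking* if every state node $i$ has an agreeing edge $(j,i)$ such that

- (a) $s_it_j>0$, or
- (b) $s_it_j>s_it_l$ for some opposing edge $(l,i)$.

**Theorem 2.** *Let $\mathcal G$ be input connected.*

1. *If $\nu\le1$, then $\mathcal G$ is SS herdable if and only if it has a cover without signed dilation.*
2. *If $\nu\le2$, then $\mathcal G$ is SS herdable if and only if it has a sign ranking.*

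*Both conditions are necessary at every depth.*

See Appendix B for the proof. Part 1 is a signed analogue of Lin's theorem, which asks for a cover with at most one edge leaving each node. Its necessity is close to [1, Lemma 4].

The idea in [1] of placing large weights on a layerwise unisigned subgraph does give a sufficient condition, provided each node uses the same incoming edge in every layer.

**Corollary 1.** *An input connected digraph with a $k$-unisigned cover, where $k\ge\max\{\nu,1\}$, is SS herdable.*

*Proof.* Put weight one on the cover and zero elsewhere. In each column of the matrix in (1), the nonzero entries have one sign. No row is zero, since the cover can be followed backwards from any state node for $k$ steps or until it reaches an input. A signed sum of the columns is therefore positive. Apply Lemma 4 and Theorem 1. ∎

**Example 3.** The values $(\rho_0,\dots,\rho_3)$ are $(7,6,5,5)$ in Example 1 and $(6,5,4,4)$ in Example 2. Both digraphs have $\nu=2$.

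In Example 1, nodes 6 and 7 force $s_4=1$ and $s_5=-1$. Node 4 then needs $t_3>0$ and node 5 needs $t_3<0$, so there is no sign ranking.

In Example 2, take $s_5=-1$, $t_2=2$, and all other signs and ranks equal to 1. Node 5 satisfies (b) and the other state nodes satisfy (a).

## 6 Complexity of SS Herdability and Weight Design

Covers and sign rankings are short certificates that can be checked directly on the graph. The next theorem shows how far such certificates can go.

**Theorem 3.**

1. *Deciding SS herdability is NP-complete on digraphs with $\nu\le2$. It is already NP-hard on acyclic digraphs with one leader and $\nu\le1$.*
2. *Every SS herdable digraph with $\nu\le2$ has a herdable realization with positive integer weights at most $108N^9$.*
3. *Deciding SS herdability is $\exists\mathbb R$-complete on arbitrary digraphs. It is already $\exists\mathbb R$-hard on acyclic digraphs with one leader, in-degree at most four and $\nu\le3$.*
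4. *There are $c>0$ and arbitrarily large SS herdable digraphs, acyclic with one leader and $\nu\le3$, for which every herdable realization with integer weights has a weight at least $2^{2^{cn^{1/4}}}$.*

See Appendix C for the proof.

**Remark 3.** Suppose SS herdability on digraphs with $\nu\le3$ were equivalent to the existence of an object of polynomial size that can be verified in polynomial time. Part 3 would then give $\mathrm{NP}=\exists\mathbb R$. This applies to any efficiently checkable revision of the sign-matching rules of [1].

## 7 SS Herdability of Undirected Networks

Call $\mathcal G$ *undirected* if every edge between state nodes has a reverse edge of the same sign. A *unisigned star* consists of a centre in $V\cup U$ and edges of one sign from the centre to one or more other state nodes. A *star cover* is a node-disjoint family of unisigned stars and loops that contains every state node.

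**Theorem 4.** *For an undirected $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ is SS herdable.*
2. *$\mathcal G$ is input connected and has a star cover.*
3. *$\mathcal G$ has a herdable realization with $A=A^\top$.*

See Appendix D for the proof.

**Example 4.** Take a single input and a connected undirected network whose state nodes have a perfect matching. Each matching edge is a unisigned star. The network is therefore SS herdable for every choice of signs and every choice of leader.

## 8 Conclusion

SS herdability of an arbitrary signed digraph is equivalent to input connectivity together with a local labelling condition whose length is set by the dilation depth. Up to depth two, the labels reduce to signs and ranks, and small integer weights suffice. At depth three, the problem is as hard as solving polynomial systems over the reals. It remains open whether the problem is tractable when the generic number $n-\rho_\nu$ of uncontrollable modes is bounded.

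## Appendix

### A Proof of Theorem 1

*Sufficiency.* Take a $k$-labelling with coefficients $w^0\ge0$. Keep $x_k,\delta_1,\dots,\delta_k$ fixed, and let $F(w)$ be the right side of (3). Then $F(w^0)>0$, and $F(w)\in\mathcal X_k$ for every $w$.

The set $\{w>0:F(w)>0\}$ is open and nonempty. So it contains a point where the polynomial $f$ of Lemma 3 is nonzero. At that point $F(w)\in\mathcal X_k=\mathcal R$, and the realization is herdable.

*Necessity.* Take a realization with a positive vector $x_0\in\mathcal R$. A node that cannot be reached from $U$ would give a zero row of $\mathcal C$, so $\mathcal G$ is input connected.

Since $\mathcal R=A\mathcal R+\operatorname{Im}B$, we can write $x_0=Ax_1+B\delta_1$ with $x_1\in\mathcal R$. Replace $(x_1,\delta_1)$ by $(x_1+\varepsilon x_0,\delta_1+\varepsilon\mathbf 1)$ and recompute $x_0$. For small $\varepsilon>0$, the new $x_0$ is positive and no entry of $x_1$ or $\delta_1$ is zero.

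Now choose $x_l\in\mathcal R$ and $\delta_l$ with $x_{l-1}=Ax_l+B\delta_l$ for $l=2,\dots,k$. As in Lemma 4, this is a $k$-labelling. It also satisfies
$$\xi_j^1\ne0\quad\text{for all } j\in V\cup U. \tag{4}$$
∎

### B Proof of Theorem 2

*Sufficiency.* Part 1 is Corollary 1 with $k=1$.

For part 2, take a sign ranking and put $\xi_j=s_j(1,t_j)$. Then $\sigma_{ij}\xi_j$ equals $(1,t_j)$ on agreeing edges and $-(1,t_j)$ on opposing edges.

Fix a state node $i$. In case (a), give $(j,i)$ the coefficient 1. In case (b), give $(j,i)$ the coefficient $N+2$ and $(l,i)$ the coefficient $N+1$. Give all other incoming edges the coefficient zero. The resulting sum is $(1,s_ih_i)$, where
$$h_i=s_it_j\ \text{ in case (a)},\qquad h_i=s_it_j+(N+1)s_i(t_j-t_l)\ \text{ in case (b)}.$$
In both cases $1\le h_i\le5N^2$. Dividing the coefficients by $h_i$ gives (2), with
$$0\le w^0_{ij}\le N+2,\qquad c_i=1/h_i\ge1/(5N^2). \tag{5}$$
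Theorem 1 now applies with $k=2$.

*Necessity.* Let $\mathcal G$ be SS herdable, of any depth. Take a 2-labelling satisfying (4), and put $s_j=\operatorname{sign}\xi_j^1$ and $t_j=\xi_j^2/\xi_j^1$.

Fix a state node $i$ and write $\alpha_j=w_{ij}|\xi_j^1|\ge0$. Let $P$ and $O$ be the sets of tails of its agreeing and opposing edges. The two coordinates of (2) give
$$\sum_{j\in P}\alpha_j-\sum_{l\in O}\alpha_l=c_i>0,\qquad
\sum_{j\in P}\alpha_js_it_j-\sum_{l\in O}\alpha_ls_it_l=|\xi_i^1|>0 .$$
The first equation shows that $P\ne\emptyset$. Choosing one agreeing edge into each state node gives a cover without signed dilation.

Let $\mu=\max_{j\in P}s_it_j$. If no agreeing edge satisfies (a) or (b), then $\mu\le0$ and $s_it_l\ge\mu$ for all $l\in O$. The left side of the second equation is then at most $\mu c_i\le0$, a contradiction.

Conditions (a) and (b) depend only on the signs and the order of the numbers $t_j$. These numbers can therefore be replaced by integers in $[-N,N]$. ∎

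### C Proof of Theorem 3

**Part 1.** Membership in NP follows from Theorem 2.

For hardness, take a formula in conjunctive normal form with variables numbered $2,\dots,q+1$. We may assume that no clause is empty or contains opposite literals. Form the positive path $u,1,2,\dots,q+2$, and add positive edges from node 1 to nodes $3,\dots,q+2$. For each clause add a sink, with an edge from each of its variables carrying the sign of the literal. This digraph is acyclic and input connected.

The matrix $[B\ A]$ has at most $q+2$ nonzero columns. For $0\le p\le q+1$, the vector $A^pB$ vanishes at nodes $1,\dots,p$ and not at node $p+1$. Thus $\dim\mathcal R\ge q+2$ in every realization, so $\mathcal X_1=\mathcal R$ and $\nu\le1$.

The path nodes can be covered by positive edges from $u$ and node 1. The clause nodes can be covered without signed dilation exactly when the formula is satisfiable. Theorem 2 completes the reduction.

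**Part 2.** Take the labelling in (5), and let $F(w)=A^2x_2+AB\delta_2+B\delta_1$ as in Appendix A. Each entry of $F$ has at most $N^2$ quadratic terms, with coefficients of absolute value at most $N$. It also has at most $N$ linear terms, with coefficients $\pm1$.

Raise each weight by at most $\varepsilon=1/(36N^6)$. All weights stay below $3N$, so each entry of $F$ changes by at most
$$6N^4\varepsilon+N\varepsilon\le7N^4\varepsilon<1/(5N^2).$$
Hence $F$ stays positive.

Each interval $(w^0_{ij},w^0_{ij}+\varepsilon]$ contains $N^2>n^2$ multiples of $1/(36N^8)$. The polynomial $f$ of Lemma 3 has degree at most $n^2$, so it is nonzero at some point of the resulting grid. That point is a herdable realization. Multiplying all weights by $36N^8$ preserves $\mathcal R$ and gives positive integers at most $108N^9$.

**Part 3.** Theorem 1 with $k=n$ expresses the problem by a system of quadratic equations and linear inequalities of polynomial size. So the problem lies in $\exists\mathbb R$. For hardness, let $\chi$ be a simple order type on $d\ge4$ points.

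*Construction.* Start with a positive path $u,v_0,v_1,\dots,v_{3d}$. For each four-element set $Q=\{a_1<a_2<a_3<a_4\}\subseteq\{1,\dots,d\}$, put
$$\gamma_{Q,a_r}=(-1)^r\chi(Q\setminus\{a_r\}).$$
For every $Q$ and every $\tau\in\{\pm1\}^3$, add a *branch* of three new nodes $z_1,z_2,z_3$, with the edges

- $(v_{3a-3},z_1)$ of sign $\tau_1\gamma_{Q,a}$, for each $a\in Q$;
- $(z_1,z_2)$ of sign $\tau_1\tau_2$, and $(z_2,z_3)$ of sign $\tau_2\tau_3$.

The resulting digraph $\mathcal G_\chi$ is acyclic and has one leader and in-degree at most four. It has $n=3d+1+24\binom d4\le d^4$ state nodes.

*Depth.* Fix a realization, and let $\kappa_l>0$ be the product of the weights from $u$ to $v_l$. Then $A^lB-\kappa_le_{v_l}$ is supported on branch nodes, where $e_v$ denotes a coordinate vector. The matrix $A^3$ annihilates every vector with such support. Hence $A^3e_{v_l}=A^{l+3}B/\kappa_l\in\mathcal R$. So $\operatorname{Im}A^3\subseteq\mathcal R$, and $\nu\le3$ by (1) and Lemma 1.

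*The inequalities.* For $\theta=(\theta_0,\dots,\theta_{n-1})^\top$, put
$$p_a=(\theta_{3a-2},\theta_{3a-1},\theta_{3a})^\top,\qquad a=1,\dots,d.$$
Summing over walks gives $[\mathcal C\theta]_{v_l}=\kappa_l\theta_l$. On the branch $(Q,\tau)$ it gives
$$[\mathcal C\theta]_{z_r}=\mu_r\tau_r\Big[\sum_{a\in Q}\alpha_a\gamma_{Q,a}\,p_a\Big]_r,\qquad r=1,2,3 .$$
Here $\mu_r>0$ is the product of the weights from $z_1$ to $z_r$, and $\alpha_a$ is $\kappa_{3a-3}$ times the weight of $(v_{3a-3},z_1)$. The $\alpha_a$ can be any positive numbers, independently on different branches.

Consequently, for given $\theta$, some realization has $\mathcal C\theta>0$ if and only if $\theta_0,\dots,\theta_{3d}>0$ and every cone
$$K_Q=\Big\{\sum_{a\in Q}\alpha_a\gamma_{Q,a}\,p_a:\ \alpha_a>0\Big\}$$
meets all eight open orthants of $\mathbb R^3$.

*From cones to orientations.* A convex cone other than $\mathbb R^3$ lies in a closed half-space through the origin, and so misses an open orthant. The condition on $K_Q$ therefore says that $K_Q=\mathbb R^3$. This holds exactly when the four vectors $p_a$ span $\mathbb R^3$ and $0\in K_Q$.

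Write $p_T$ for the matrix with columns $p_a$, $a\in T$, in increasing order. If the four vectors span, their only linear dependence, up to scale, is
$$\sum_{r=1}^4(-1)^r\det(p_{Q\setminus\{a_r\}})\,p_{a_r}=0 .$$
Thus $K_Q=\mathbb R^3$ if and only if $\chi(T)\operatorname{sign}\det p_T$ has the same nonzero value on the four triples $T\subset Q$.

Any two triples are joined by a chain in which consecutive triples lie in a common $Q$. So the conditions for all $Q$ together are equivalent to
$$\operatorname{sign}\det p_T=\eta\,\chi(T)\quad\text{for all }T,\text{ with one }\eta\in\{\pm1\}. \tag{6}$$

*Equivalence.* If some realization has $\mathcal C\theta>0$, then by (6) the points
$$(X_a,Y_a)=\big(\eta\,\theta_{3a-1}/\theta_{3a-2},\ \theta_{3a}/\theta_{3a-2}\big) \tag{7}$$
realize $\chi$. Conversely, translate a realization of $\chi$ into the positive quadrant. Take $\theta_0=1$ and $p_a=(1,X_a,Y_a)^\top$, with the remaining entries of $\theta$ zero. Then (6) holds, so $\mathcal G_\chi$ is SS herdable. Proposition 2(1) finishes the proof of part 3.

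**Part 4.** Take $\chi$ from Proposition 2(2), so that $\mathcal G_\chi$ is SS herdable. Suppose it has a herdable realization with integer weights at most $W$. The entries of $\mathcal C$ are then integers of absolute value at most $(nW)^n$.

The polyhedron $\{\theta:\mathcal C\theta\ge\mathbf 1\}$ is nonempty. Apply Cramer's rule to the equations of a minimal face and clear the denominator. This gives an integer vector $\theta$ with $\mathcal C\theta>0$ and entries of absolute value at most $\Lambda=n!\,(nW)^{n^2}$.

Multiplying the points (7) by $\prod_a\theta_{3a-2}$ gives an integer realization of $\chi$ with coordinates of absolute value at most $\Lambda^d$. Hence $d\log_2\Lambda\ge2^{c_0d}$. Since $n\le d^4$, for large $d$ we obtain
$$\log_2W\ge2^{c_0d/2}\ge2^{(c_0/2)n^{1/4}} .$$
∎

### D Proof of Theorem 4

Clearly 3 implies 1.

*1 implies 2.* By Theorems 1 and 2, $\mathcal G$ is input connected and has a cover without signed dilation. If $(j,i)$ is in the cover, call $j$ the parent of $i$ and $i$ a child of $j$. The cycles of the cover are node-disjoint, and the descendants of a node off the cycles form a tree.

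Call a state node a *centre* if it has a child that is not a centre. Working upward from childless nodes, this rule classifies all state nodes off the cycles.

Suppose a node on a cycle has an off-cycle child that is not a centre. Then that node is a centre, and the rule classifies the rest of its cycle, moving from child to parent. Call all other cycles *bare*.

The parent of a classified non-centre is a centre or an input node. Attach each classified non-centre to its parent. This produces disjoint unisigned stars containing exactly the state nodes outside the bare cycles.

It remains to cover the bare cycles.

- A cycle of length one is a loop.
- An even cycle splits into alternate edges.
- A longer odd cycle has two consecutive edges of the same sign. Since $\mathcal G$ is undirected, they form a unisigned star centred at their common node. The remaining nodes split into adjacent pairs.

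This gives a star cover.

*2 implies 3.* Put weight one on the edges of the star cover, in both directions between state nodes, and weight zero elsewhere. Give every node the sign of its star or loop, and give unused inputs the value zero. These values form vectors $x$ and $\delta$ with $Ax+B\delta\ge\mathbf 1$.

Add the same small positive number to all weights, and then apply Lemma 2 with $D$ close to $I$. The new realization has $A=A^\top$, $Ax+B\delta>0$ and $\mathcal X_n=\mathcal R$. A real symmetric matrix satisfies $\operatorname{Im}A=\operatorname{Im}A^n$. Therefore $Ax+B\delta\in\mathcal X_1=\mathcal X_n=\mathcal R$, and the realization is herdable. ∎
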